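# A Tractable Approximation with Summable Accumulated Error for Monotone Buffer-Aware Scheduling with Bounded Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Low-latency links require accurate estimates of small queue-length violation probabilities, which are hard to obtain under buffer-aware scheduling. Li and Chen approximated them below a truncation threshold $\alpha$ by a censored Markov chain. Assuming a tail of exponential type, they proved that the accumulated logarithmic error stays bounded as $\alpha\to\infty$. We show that this error can be made to vanish. Consider i.i.d. fading, bounded i.i.d. arrivals, and any ergodic policy with an unbounded queue whose rate is nondecreasing in the queue length. Freezing the policy at level $\alpha$ then gives errors that are summable over all large $\alpha$. No tail form is assumed, and the policy is read only up to $\alpha$. No deterministic method with this information can guarantee a fixed rate of decay over these policies. We also characterize when the error of the censored chain converges, and find its exact limit. Under a stability margin and a no-gap condition on upward jumps, we bound the error of every augmented truncation. If, in addition, the policy is monotone and rate-capped with a finite quality-of-service exponent, last-column augmentation is asymptotically the best augmentation, and its error has an explicit positive limit.

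**Index Terms**—Buffer-aware scheduling, queueing analysis, censored Markov chain, augmented truncation, relative error.

## I. Introduction

Latency targets in wireless systems are often expressed through the queue-length violation probability (QVP). Since the target probabilities are tiny, a useful approximation must have a small relative error. This is difficult when the scheduler is buffer-aware, because the service process then depends on the queue length and the transition matrix need not have repeating rows.

### A. Motivation and Limitations of Existing Methods

Li and Chen [1] split the state space at a threshold $\alpha$. In the small-queue-length (SQL) regime $[0,\alpha]$, they approximate the QVP $\varepsilon(k)$ by that of the censored chain. They measure accuracy by the accumulated error $\vartheta(\alpha)$, which sums the absolute errors of $\ln\varepsilon(k)$ over $k<\alpha$. Their main result [1, Theorem 2] assumes $\varepsilon(k)=e^{-\theta k+b_0k^p}$ with $\theta>0$ and $p<1$, and states that

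$$
\frac{\mathbb I\{p=0\}}{e^\theta-1}\le\lim_{\alpha\to\infty}\vartheta(\alpha)\le\frac1{(e^\theta-1)(1-e^{-\theta})}. \tag{1}
$$

This leaves four issues. The limit is not identified. The tail form is assumed rather than derived from the policy. The censored chain depends on transitions beyond $\alpha$, and the error of its computable substitutes is posed as an open problem in [1]. Finally, the error does not tend to zero.

The wider truncation literature mainly concerns absolute errors. The censored chain is the best augmentation in $\ell_1$ [2], and a recent work approximates it for chains of $M/G/1$ type [3]. Last-column augmentation is optimal for stochastically monotone chains [4]. Drift conditions and regeneration give computable bounds in total variation and weighted norms [5]–[7]. These works do not study the accumulated error, which is dominated by relative errors next to the truncation boundary.

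Neuts and Rao [8] proposed a different approximation for retrial queues, in which the chain is made homogeneous beyond some level. Anisimov and Artalejo [9] proved its convergence for the $M/M/c$ retrial queue. Convergence of distributions, however, does not control the relative error near the boundary.

### B. Our Approach and Contributions

We adopt the Neuts–Rao device and freeze the policy at level $\alpha$. Neither this device nor the solution of the resulting chain [10] is new. Our contribution is the error analysis, for i.i.d. fading, bounded i.i.d. arrivals, and an ergodic unbounded queue.

- We give necessary and sufficient conditions for $\vartheta(\alpha)$ to be bounded and to converge. Under the hypothesis of (1), the limit is $-\sum_{j\ge1}\ln(1-e^{-\theta j})$ (Theorem 1).
- For every monotone policy, the errors of the frozen chain are summable over large $\alpha$, with no assumption on the tail (Theorem 2). This is our main result.
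- Under a stability margin and a no-gap condition, every augmentation has bounded error (Theorem 3). If the rate is also capped and converges in law, with a finite quality-of-service (QoS) exponent, we find the smallest limit that augmentations can attain. It is positive. In the same setting, the error of the stochastic lower bound of [1] grows at least quadratically (Theorem 4).
- For deterministic methods that read the policy only up to $\alpha$, summability is the best guarantee for monotone policies. Without monotonicity, no such method always has vanishing error (Theorem 5).

### C. Paper Organization and Notation

Section II describes the model, and Section III presents the results. Section IV treats Lyapunov-drift scheduling, Section V gives numerical values, and Section VI concludes.

*Notation:* For a matrix $\boldsymbol P$, we write $P(i,>k)=\sum_{j>k}P_{i,j}$, and similarly $P(i,\ge k)$. We put $\ell(x)=-\ln(1-x)$. The $y$-th unit vector is $\boldsymbol e_y$.

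## II. System Model

We use the model of [1] with unit packet granularity and allow infinitely many scheduling thresholds.

### A. Physical and Link Layer Model

The channel power gains $h[n]$ are i.i.d. with a density. The arrivals $a[n]\in\{0,\dots,a_{\max}\}$ are i.i.d. and independent of the channel, with $p_m=\Pr\{a[n]=m\}$ and mean $\lambda$. Given queue length $q$ and gain $h$, the transmitter sends $\Xi_q^h\in\{0,\dots,q\}$ packets. Thus

$$
q[n+1]=q[n]-\Xi_{q[n]}^{h[n]}+a[n+1]. \tag{2}
$$

Let $\boldsymbol Q$ be the transition matrix. Let $\xi_q=a-\Xi_q^h$, where $(a,h)$ is a generic arrival and gain.

Throughout, the queue is *ergodic and unbounded*: it has one closed class, which is infinite, positive recurrent, and accessible from every state. Let $z$ be the smallest state of this class and $\boldsymbol\pi$ the stationary law. We write $\varepsilon(k)=\sum_{i>k}\pi_i>0$ and $r_k=\varepsilon(k)/\varepsilon(k-1)$.

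### B. Buffer-Aware Scheduling Policy

A policy is *monotone* if $\Xi_{q+1}^h\ge\Xi_q^h$ for all $q$ and $h$. This is weaker than the *threshold property* $\Xi_{q+1}^h-\Xi_q^h\in\{0,1\}$ used in [1]. We also use two conditions.

**(S) Stability margin.** There are integers $b\ge1$, $d\ge0$ and a number $\mu>0$ such that $\mathbb E\max\{\xi_q,-b\}\le-\mu$ for all $q>d$. We set $w=a_{\max}+b$ and note that $\mu\le b$.

**(G) No gaps.** There is $\eta\in(0,1/w]$ such that $Q_{i,k}\ge\eta\,Q(i,\ge k)$ whenever $k>\max\{i,d\}$.

If the rate is capped, (S) says that the mean service rate eventually exceeds $\lambda$ by a fixed amount. If $p_1,\dots,p_{a_{\max}}>0$, conditioning on $h$ shows that every policy satisfies (G), with $\eta=\min\{1/w,p_1,\dots,p_{a_{\max}}\}$.

We always enlarge $d$ so that $z$ is accessible from each state of $[0,d]$ by a path inside $[0,d]$. This is possible because every state above the original $d$ can step down.

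**Lemma 1.** *Every monotone policy satisfies (S).*

*Proof:* In steady state, $\min\{q[1],N\}-\min\{q[0],N\}$ has mean zero. Its positive and negative parts increase with $N$, and the positive part is bounded. Hence $\sum_q\pi_q\mathbb E\xi_q=0$. Since $z$ is the smallest state of an infinite closed class, $\mathbb E\xi_z>0$. Therefore $\mathbb E\xi_b<0$ for some $b\ge1$. For $q>b$, monotonicity and $\xi_b\ge-b$ give $\max\{\xi_q,-b\}\le\xi_b$. ∎

### C. Classical Truncation Methods

Let $\mathcal A=\{0,\dots,\alpha\}$. An *augmentation* is a stochastic matrix on $\mathcal A$ that dominates $\boldsymbol Q_{\mathcal A,\mathcal A}$ entrywise. First-column augmentation (FCA) puts the missing mass on state $0$, and last-column augmentation (LCA) puts it on $\alpha$. The censored chain is also an augmentation, and its stationary law is $\boldsymbol\pi$ conditioned on $\mathcal A$ [2].

The stochastic lower bound (SLB) of [1] is a stochastic matrix $\boldsymbol M$ on $\mathcal A$ for which $M(i,\ge l)$ is nondecreasing in $i$ and at most the corresponding FCA value. We use no other property of it.

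**Definition 1** ([1]). The *accumulated error* of an approximation $\tilde\varepsilon$ is

$$
\sum_{k=0}^{\alpha-1}\big|\ln\varepsilon(k)-\ln\tilde\varepsilon(k)\big|. \tag{3}
$$

We denote it by $\vartheta(\alpha)$ for the censored chain, and by $\vartheta_P(\alpha)$ for the stationary QVP $\varepsilon_P$ of a matrix $\boldsymbol P$.

## III. Characterizing and Removing the Accumulated Error

In Theorems 2 and 3 and their proofs, $C$, $c$ and $\alpha_0$ are positive constants that may change between occurrences. They depend only on $a_{\max},b,\mu,d$, on rows $0,\dots,d$ of $\boldsymbol Q$, and on $\eta$ when (G) is assumed.

### A. Censored Chain: The Exact Limit

For $0\le r<1$, define

$$
L(r)=\sum_{j\ge1}\ell(r^j). \tag{4}
$$

**Theorem 1.** *For any stationary law with $\varepsilon(k)>0$ for all $k$:*

1. *$\limsup_\alpha\vartheta(\alpha)<\infty$ if and only if $\limsup_k r_k<1$.*
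2. *$\vartheta(\alpha)$ has a finite limit if and only if $r_k$ converges to some $r<1$. The limit is then $L(r)$.*

*In particular, the limit in (1) equals $L(e^{-\theta})$ for all $b_0$ and $p<1$.*

*Proof:* See Appendix A.

A Riemann sum gives $L(e^{-\theta})\sim\pi^2/(6\theta)$ as $\theta\to0$, whereas the upper bound in (1) is of order $\theta^{-2}$.

**Remark 1.** For a generalized extreme value tail with shape $0$ and scale $\sigma$, the limit is $L(e^{-1/\sigma})$. For positive shape, $r_k\to1$, so the error is unbounded. The finite bounds stated in [1, Theorem 4] for shapes in $(0,1]$ therefore cannot hold.

### B. Frozen Chain: Summable Error

The *frozen chain* $\hat{\boldsymbol Q}$ is the queue (2) under the policy $\Xi_{\min\{q,\alpha\}}^h$. Let $\hat\varepsilon$ be its QVP and $\hat\vartheta(\alpha)$ its accumulated error.

We first explain how to compute $\hat\varepsilon$ under (S), for $\alpha>d$. The random walk with steps $\xi_\alpha$ has negative mean. Let $G_l$ be the probability that its first negative value is $-l$. The Wiener–Hopf factorization [11, Sec. XII.3] states that

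$$
1-\mathbb E x^{\xi_\alpha}=\Big(1-\sum_{l=1}^{\alpha}G_lx^{-l}\Big)\big(1-F(x)\big), \tag{5}
$$

where $F$ is a polynomial of degree at most $a_{\max}$ with nonnegative coefficients and $F(1)<1$. All zeros of the second factor lie in $|x|>1$, and the first factor has none there.

**Algorithm 1: QVP of the frozen chain**

1. Divide $1-\mathbb Ex^{\xi_\alpha}$ by $\prod_i(x-x_i)$, over its zeros with $|x_i|>1$ counted with multiplicity. Scale the constant term to one and read off $G_l$.
2. Set $\boldsymbol H_y=\boldsymbol e_y$ for $y\in\mathcal A$. For $\alpha<y\le\alpha+a_{\max}$, set
$$\boldsymbol H_y=\sum_lG_l\boldsymbol H_{y-l},\qquad t_y=\frac{y-\sum_iiH_y(i)}{|\mathbb E\xi_\alpha|}.$$
3. Find the stationary vector $\tilde{\boldsymbol\pi}$ of $\boldsymbol Q_{\mathcal A,\mathcal A}+\sum_{y>\alpha}\boldsymbol Q_{\mathcal A,y}\boldsymbol H_y^{\mathsf T}$.
4. Put $t=\sum_{i\le\alpha<y}\tilde\pi_iQ_{i,y}t_y$. Return $\hat\varepsilon(k)=\big(t+\sum_{i>k}\tilde\pi_i\big)/(1+t)$ for $k\le\alpha$.

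Here $\boldsymbol H_y$ is the law of the state at which the frozen chain re-enters $\mathcal A$ from $y$. By Wald's identity, $t_y$ is the mean time this takes. Step 3 thus censors the frozen chain, and Step 4 restores the time spent above $\alpha$. The linear system has the same size as for LCA.

To measure how the policy varies beyond $\alpha$, set $\nu=\mu/(4w^2)$ and

$$
D_q=\mathbb E\big|e^{-\nu\Xi_{q+1}^h}-e^{-\nu\Xi_q^h}\big|,\qquad\omega(\alpha)=\sum_{m\ge0}e^{-\nu m}D_{\alpha+m}. \tag{6}
$$

**Theorem 2.** *Under (S), for every $\alpha\ge d+a_{\max}$,*

$$
\hat\vartheta(\alpha)\le C\,\omega(\alpha)\min\{1,\vartheta(\alpha)\}. \tag{7}
$$

*For every monotone policy, (S) holds and*

$$
\sum_{\alpha\ge d+a_{\max}}\hat\vartheta(\alpha)\le C. \tag{8}
$$

*Moreover, for such a policy $\hat\vartheta(\alpha)/\vartheta(\alpha)\to0$.*

*Proof:* See Appendices B and C.

The bound (8) is uniform in the number and positions of the scheduling thresholds above $d$. It requires neither (G) nor a cap on the rate.

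**Remark 2.** Under the threshold property, $q-\Xi_q^h$ is nondecreasing in $q$, and freezing can only lower the rate. Driving both queues with the same arrivals and gains gives $\hat\varepsilon\ge\varepsilon$. The approximation is then conservative.

### C. Augmentations and Stochastic Bounds

We next turn to the computable substitutes for the censored chain. The first result needs no monotonicity.

**Theorem 3.** *Assume (S) and (G), and let $\kappa=\eta\mu/w$. For $\alpha\ge\alpha_0$, every augmentation $\boldsymbol P$ has a unique stationary law, and*

$$
\vartheta_P(\alpha)\le\frac8\kappa+C\alpha^2e^{-\kappa\alpha}. \tag{9}
$$

*Proof:* See Appendix D.

For exact limits we add a third condition.

**(L) Limiting increment.** The rate satisfies $\Xi_q^h\le S_{\max}<\infty$, and $\xi_q$ converges in law to some $\xi$ with $\Pr\{\xi>0\}>0$.

The convergence is automatic for capped monotone policies. Under (S) and (L), the QoS exponent $\theta$ is the unique positive root of $\mathbb Ee^{\theta\xi}=1$. Let $W_n$ be the random walk with steps $\xi$ and $W_0=0$. Put $\tau_j=\min\{n:W_n\le-j\}$ and

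$$
L_*=\sum_{j\ge1}\ell\big(\mathbb Ee^{\theta W_{\tau_j}}\big). \tag{10}
$$

**Theorem 4.** *Assume (S), (G) and (L).*

1. *The censored chain satisfies $\vartheta(\alpha)\to L(e^{-\theta})$.*
2. *Every sequence of augmentations satisfies $\liminf_\alpha\vartheta_P(\alpha)\ge L_*$, and the error of LCA converges to $L_*$. Moreover, $0<L_*\le L(e^{-\theta})$, with equality if and only if $\xi\ge-1$ almost surely.*
3. *The SLB satisfies $\liminf_\alpha\alpha^{-2}\vartheta_M(\alpha)>0$.*

*Proof:* See Appendix E.

Under the threshold property, the stochastic upper bound of [1] is LCA [1, Theorem 1]. For such policies, Theorem 4 shows that the guarantee (1) carries over to the upper bound, in the sense that its error is no larger, and fails for the lower bound. We do not analyze the upper bound when it differs from LCA.

**Remark 3.** Part 1 rests on a tail-ratio limit of the kind studied for asymptotically homogeneous chains [12]. We prove it for completeness, by the extremal argument associated with the Choquet–Deny theorem [13]. For a homogeneous reflected walk, the link between LCA and first passage is Siegmund duality [14]. Part 2 needs neither homogeneity nor stochastic monotonicity.

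### D. Discussion on Optimality

A *local rule* is any deterministic map that approximates $\varepsilon(0),\dots,\varepsilon(\alpha-1)$ from the arrival law, the channel law, and the policy on $\mathcal A$. Algorithm 1 is an example.

**Theorem 5.** *Let the arrivals be Bernoulli$(1/2)$, and fix a local rule.*

1. *Suppose $\sigma_n>0$, $\sum_n\sigma_n\le1/12$, and the positive integers $\alpha_n$ satisfy $\alpha_{n+1}-\alpha_n\ge\log_2(20/\sigma_n)$. For some policy with the threshold property, the error of the rule at $\alpha_n$ is at least $\sigma_n/10$ for every $n\ge1$.*
2. *For some policy satisfying (S) and (G), the error of the rule at $\alpha=8n$ is at least $1/120$ for every $n\ge1$.*

*Proof:* See Appendix F.

By part 1, no local rule can keep the sum in (8) finite for all monotone policies once the terms are given unbounded weights or raised to a power below one. By part 2, no local rule has vanishing error under the hypotheses of Theorem 3 alone.

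## IV. Application to Lyapunov-Drift-Based Scheduling

The case study of [1] has a constant integer number $\lambda\ge1$ of arrivals per slot and unit-mean exponential gains. Its power control yields

$$
\Xi_q^h=\min\Big\{q,\big\lfloor\beta\log_2\max\{1,h/\psi_q\}\big\rfloor\Big\},\qquad\psi_q=\frac{\psi}{\delta\lfloor q/\delta\rfloor+\lambda}. \tag{11}
$$

Here $\delta$ is the scheduling granularity, and $\beta,\psi>0$ collect the link and control parameters. This policy is monotone, uncapped, and has infinitely many thresholds.

**Theorem 6.** *For this system, $\sum_{\alpha\ge N}\vartheta(\alpha)=\infty$ for every $N\ge\lambda$. In contrast, for some $s>0$,*

$$
\hat\vartheta(\alpha)=O\big(\alpha^{-1-s}\min\{1,\vartheta(\alpha)\}\big).
$$

*Proof:* See Appendix G.

## V. Numerical Results

The values in this section are evaluations of the formulas above. The table compares (1) for $p=0$ with the exact limit.

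| $\theta$ | Lower bound in (1) | Exact limit | Upper bound in (1) |
|---|---|---|---|
| $1$ | 0.582 | 0.684 | 0.921 |
| $0.1$ | 9.5 | 14.4 | 99.9 |
| $0.01$ | 99.5 | 161.3 | 9999.9 |

To compare methods, let one packet arrive per slot. Let the transmitter send $\min\{q,3\}$ packets with probability $4/7$, and none otherwise. Then $\theta=\ln2$. The sequence $x_j=\mathbb Ee^{\theta W_{\tau_j}}$ tends to zero and satisfies $7x_j=6x_{j+1}+x_{j-2}$ with $x_0=x_{-1}=1$. Hence $x_j=\frac45\,2^{-j}+\frac15(-3)^{-j}$.

The interval in (1) is $[1,2]$. The limiting error is about $1.242$ for the censored chain and $0.858$ for LCA, while the SLB error diverges. The frozen chain is exact for $\alpha\ge3$.

## VI. Conclusion

We found the exact limit of the accumulated error of the censored chain. For ergodic monotone scheduling with i.i.d. fading and bounded i.i.d. arrivals, freezing the policy makes the error summable over the truncation threshold, and no local rule can guarantee a fixed rate. Under (S), (G) and (L), every augmentation retains a positive error. Correlated fading, unbounded arrivals, and the error of extrapolating beyond $\alpha$ are not treated here.

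## Appendix A: Proof of Theorem 1

The censored QVP is $(\varepsilon(k)-\varepsilon(\alpha))/(1-\varepsilon(\alpha))$, which is at most $\varepsilon(k)$. Hence

$$
\vartheta(\alpha)=\sum_{j=1}^{\alpha}\Big[\ell(r_\alpha r_{\alpha-1}\cdots r_{\alpha-j+1})-\ell(\varepsilon(\alpha))\Big], \tag{12}
$$

and every term is nonnegative. Keeping only $j=1$ and using $\ell'\ge1$, we obtain

$$
\vartheta(\alpha)\ge\ell(r_\alpha)-\ell(\varepsilon(\alpha))\ge r_\alpha\big(1-\varepsilon(\alpha-1)\big). \tag{13}
$$

If $\limsup r_k=1$, the first inequality gives $\limsup\vartheta(\alpha)=\infty$.

Otherwise there are $\rho<1$ and $C'$ such that, for large $\alpha$, the $j$-th product in (12) is at most $\min\{\rho,C'\rho^j\}$. Also $\alpha\,\ell(\varepsilon(\alpha))\to0$. This proves part 1 and permits dominated convergence in (12). In particular, $r_k\to r<1$ implies $\vartheta(\alpha)\to L(r)$.

Conversely, suppose $\vartheta(\alpha)\to\vartheta_\infty<\infty$. Let $r$ be either $\limsup r_k$ or $\liminf r_k$. Choose a subsequence along which $r_{\alpha-m}\to x_m$ for every $m\ge0$, with $x_0=r$. Taking limits in (12) at $\alpha$ and at $\alpha-1$ gives

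$$
\vartheta_\infty=\sum_{j\ge1}\ell(x_0\cdots x_{j-1})=\sum_{j\ge1}\ell(x_1\cdots x_j).
$$

All $x_j$ lie on the same side of $x_0$, so the two series agree term by term. If $r>0$, induction gives $x_j=r$ for all $j$. If $r=0$, the first series vanishes. In both cases $\vartheta_\infty=L(r)$. Since $L$ is strictly increasing, the upper and lower limits of $r_k$ coincide.

Finally, the tail in (1) has $r_k\to e^{-\theta}$, because $k^p-(k-1)^p\to0$. ∎

## Appendix B: Regenerative Estimates

Assume (S) and $\alpha\ge d+a_{\max}$. Let $\boldsymbol P$ be $\boldsymbol Q$, $\hat{\boldsymbol Q}$, or an augmentation extended by the rows of $\boldsymbol Q$ above $\alpha$. An augmentation only moves mass downward. Thus, in each case, $\boldsymbol P$ satisfies (S), has upward jumps of at most $a_{\max}$, and shares rows $0,\dots,d$ with $\boldsymbol Q$.

For $k\ge-1$, let $g_k^P(y)$ be the mean number of slots spent above $k$, starting from $y$, before the chain is first at $z$. Thus $g_k^P(z)=0$. Put $\gamma=4\mu/w^2$ and

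$$
\Gamma(x)=\sum_{n\ge0}\min\{1,e^{\gamma(x-n\mu/2)}\}.
$$

For $x\le0$ we have $\Gamma(x)=\Gamma(0)e^{\gamma x}$. For $x\ge0$, comparison with an integral gives

$$
\Gamma(x)\le1+\frac{2x}{\mu}+\frac{w^2}{2\mu^2}. \tag{14}
$$

**Lemma 2.** *For $k\ge-1$ and $y\ge0$, we have $g_k^P(y)\le\Gamma(y-k)+Ce^{-\gamma k}$. In particular, $g_k^P(y)\le Ce^{\nu(y-k)}$.*

*Proof:* Hoeffding's lemma [15] states that $\mathbb Ee^{\gamma Y}\le e^{\gamma\mathbb EY+\gamma^2w^2/8}$ for $Y\in[-b,a_{\max}]$. Apply it to the increment truncated at $-b$. From any state above $d$, the increment then has exponential moment at most $e^{-\gamma\mu/2}$. By Markov's inequality, the mean time above $k$ before entering $[0,d]$ is at most $\Gamma(y-k)$.

From each state of $[0,d]$, the chain reaches $z$ within $d$ steps with probability at least $c$. The mean number of visits to $[0,d]$ before reaching $z$ is therefore at most $C$. Each visit, together with the excursion that follows it, contributes a mean of at most
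$$\mathbb I\{k<d\}+\Gamma(d+a_{\max}-k)\le Ce^{-\gamma k}.$$
This proves the first bound. The second follows from $0<\nu\le\gamma$ and $y\ge0$. ∎

The case $k=-1$ shows that $z$ is reached in finite mean time from every state. Hence $\boldsymbol P$ has a unique stationary law. A *cycle* starts at $z$ and ends just before the next visit to $z$. If $V_P(k)$ is the mean time above $k$ in a cycle, then

$$
\varepsilon_P(k)=V_P(k)/V_P(-1),\qquad1\le V_P(-1)\le C. \tag{15}
$$

Write $V$ for $V_Q$ and $\hat V$ for $V_{\hat Q}$. With $v_i=\pi_i/\pi_z$, we have $V(k)=\sum_{i>k}v_i$.

As in regenerative truncation bounds [6], [7], we split a cycle at its first overflow. From $i\in\mathcal A$, the chain follows $\boldsymbol Q_{\mathcal A,\mathcal A}$, except that with probability $Q(i,>\alpha)$ it *overflows* to a state chosen according to $\boldsymbol P$. Let $\Phi>0$ be the probability of an overflow in a cycle. Let $u_i$ be the mean number of visits to $i$ in a cycle before any overflow, and put $U(k)=\sum_{k<i\le\alpha}u_i$. These quantities do not depend on $\boldsymbol P$.

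**Lemma 3.** *Let $-1\le k<\alpha$ and $j=\alpha-k$. Then*

$$
U(k)\le V_P(k)\le U(k)+\Phi\big[\Gamma(j+a_{\max})+Ce^{-\gamma k}\big]. \tag{16}
$$

*If $k\ge d$, then also*

$$
\mu U(k)+j\Phi\le w\sum_{i\le k}u_iQ(i,>k). \tag{17}
$$

*Proof:* The first overflow lands at or below $\alpha+a_{\max}$. The strong Markov property and Lemma 2 give (16).

For (17), run a cycle of $\boldsymbol Q$ up to its first overflow. The sum on the right is the mean number of jumps from $[0,k]$ to a state above $k$. Each such jump starts an excursion, which lasts until the chain is outside $(k,\alpha]$ and may have length zero.

The function $\varphi(x)=\max\{x-k+b,0\}$ is at most $w$ at the start of an excursion. It is at least $j$ above $\alpha$. For $x>k$ it satisfies $\varphi(x+\xi_x)\le\varphi(x)+\max\{\xi_x,-b\}$, so its drift is at most $-\mu$. Optional stopping gives

$$
\mu\,\mathbb E\{\text{length}\}+j\Pr\{\text{the excursion ends above }\alpha\}\le w.
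$$

Since $z\le k$, these excursions account for all of $U(k)$ and $\Phi$. Summing over them proves (17). ∎

Drop $j\Phi$ in (17) and let $\alpha\to\infty$, so that $u_i\uparrow v_i$. This gives $\mu V(k)\le w[V(k-a_{\max})-V(k)]$ for $k\ge d+a_{\max}$. Since $\ln(1+\mu/w)\ge\mu/(2w)\ge2\nu a_{\max}$, iteration yields

$$
V(i)\le Ce^{-2\nu(i-k)}V(k),\qquad i\ge k\ge-1. \tag{18}
$$

## Appendix C: Proof of Theorem 2

Fix $-1\le k<\alpha$ and put $j=\alpha-k$.

### A. A lower bound on $\hat V(k)$

By (14) and (16), $V(k)\le U(k)+Cj\Phi$. By (18), $\Phi\le V(\alpha)\le Ce^{-2\nu j}V(k)$. Hence $\hat V(k)\ge U(k)\ge V(k)/2$ whenever $j$ exceeds a constant $J$.

The frozen chain spends at least one slot above $\alpha$ after an overflow, so $\hat V(k)\ge U(k)+\Phi$. For $j\le J$, this gives $V(k)\le CJ\hat V(k)$. In all cases,

$$
\hat V(k)\ge cV(k). \tag{19}
$$

### B. A perturbation bound

We use a regenerative form of the standard perturbation identity [16]. Let $g=g_k^{\hat Q}$. A first-step decomposition gives

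$$
\mathbb I\{i>k\}+(\hat{\boldsymbol Q}g)(i)-g(i)=\hat V(k)\,\mathbb I\{i=z\}.
$$

Multiply by $v_i$ and sum over $i$. The sums converge absolutely by Lemma 2 and (18). Since $\boldsymbol v$ is invariant for $\boldsymbol Q$ and $v_z=1$,

$$
V(k)-\hat V(k)=\sum_{i>\alpha}v_i\,\mathbb E\{g(i+\xi_i)-g(i+\xi_\alpha)\}. \tag{20}
$$

Realize $\xi_i$ and $\xi_\alpha$ with the same $(a,h)$. The difference inside the expectation vanishes when $\Xi_i^h=\Xi_\alpha^h$. Otherwise these integers differ by at least one, and Lemma 2 bounds its absolute value by

$$
Ce^{\nu(i-k)}\max\{e^{-\nu\Xi_i^h},e^{-\nu\Xi_\alpha^h}\}\le\frac{Ce^{\nu(i-k)}}{1-e^{-\nu}}\big|e^{-\nu\Xi_i^h}-e^{-\nu\Xi_\alpha^h}\big|.
$$

Next, use $V(\alpha)=r_\alpha V(\alpha-1)$ and apply (18) on both sides of this step. For $i>\alpha$, we get
$$v_i\le V(i-1)\le Cr_\alpha e^{-2\nu(i-k)}V(k).$$
Substituting both bounds into (20) yields

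$$
\Big|1-\frac{\hat V(k)}{V(k)}\Big|\le Cr_\alpha\sum_{i>\alpha}e^{-\nu(i-k)}\sum_{q=\alpha}^{i-1}D_q\le Cr_\alpha e^{-\nu j}\omega(\alpha). \tag{21}
$$

### C. Summation

By (19), the last bound in (21) also holds for $|\ln(\hat V(k)/V(k))|$, with a larger $C$. Apply it at $k$ and at $-1$, and use (15), to obtain

$$
|\ln\hat\varepsilon(k)-\ln\varepsilon(k)|\le Cr_\alpha e^{-\nu(\alpha-k)}\omega(\alpha).
$$

Summing over $k$ gives $\hat\vartheta(\alpha)\le Cr_\alpha\omega(\alpha)$. Now $r_\alpha\le1$, while (13) and (15) give $\vartheta(\alpha)\ge\pi_zr_\alpha\ge cr_\alpha$. This proves (7).

For a monotone policy, (S) holds by Lemma 1, and the series $\sum_qD_q$ telescopes to at most $1$. Hence $\sum_\alpha\omega(\alpha)\le(1-e^{-\nu})^{-1}$. The remaining claims follow from (7). ∎

## Appendix D: Proof of Theorem 3

Uniqueness was shown in Appendix B. Let $d\le k<\alpha$ and $j=\alpha-k$. Since $z<k+1\le\alpha$, we have $u_{k+1}\ge\sum_{i\le k}u_iQ_{i,k+1}$. Conditions (G) and (17) then give

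$$
U(k)-U(k+1)\ge\kappa\big[U(k)+j\Phi/\mu\big]. \tag{22}
$$

Starting from $U(\alpha)=0$ and using $(1-\kappa)^{-1}\ge e^\kappa$, we obtain

$$
U(k)\ge\frac{\kappa\Phi}{\mu}\sum_{m=1}^jme^{\kappa(j-m+1)}\ge\frac{\kappa\Phi}{\mu}\int_0^jte^{\kappa(j-t)}dt=\frac{\Phi}{\mu\kappa}\big(e^{\kappa j}-1-\kappa j\big). \tag{23}
$$

Since $\kappa\le\mu/w^2$ and $\mu\le b$, we have $\kappa(\mu+2a_{\max})\le1$. Thus (14) gives $\mu\kappa\,\Gamma(j+a_{\max})\le2\kappa j+3/2$. Choose $k_0\ge d$ so that the constant in (16) satisfies $\mu\kappa Ce^{-\gamma k_0}\le1/2$, and take $\alpha>k_0$. Define

$$
\Psi(x)=\ln\Big(1+\frac{2+2x}{e^x-1-x}\Big).
$$

For $k\ge k_0$, (16) and (23) place both $V_P(k)/U(k)$ and $V(k)/U(k)$ in $[1,e^{\Psi(\kappa j)}]$. For $-1\le k<k_0$, we have $U(k)\ge U(k_0)\ge c\Phi e^{\kappa\alpha}$, so both ratios lie in $[1,1+C\alpha e^{-\kappa\alpha}]$. By (15),

$$
|\ln\varepsilon_P(k)-\ln\varepsilon(k)|\le\Psi(\kappa(\alpha-k))+C\alpha e^{-\kappa\alpha},\qquad0\le k<\alpha. \tag{24}
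$$

The Taylor series gives $3(e^x-1-x)\ge x^2(1+x)+x^2(x-2)^2/8$ for $x\ge0$. Hence $\Psi(x)\le\ln(1+6/x^2)$, and

$$
\sum_{j\ge1}\Psi(\kappa j)\le\frac1\kappa\int_0^\infty\ln\Big(1+\frac6{x^2}\Big)dx=\frac{\pi\sqrt6}{\kappa}<\frac8\kappa.
$$

Summing (24) proves (9). ∎

## Appendix E: Proof of Theorem 4

### A. The censored chain

Dropping $j\Phi/\mu$ in (22) and letting $\alpha\to\infty$ gives $r_k\le1-\kappa$ for $k>d$. Also $\varepsilon(k)\ge\sum_{i\ge k}\pi_i\Pr\{\xi_i>0\}$, so $\liminf r_k>0$.

Stationarity gives $\varepsilon(k)=\sum_i\pi_i\Pr\{\xi_i>k-i\}$. Replacing $\xi_i$ by $\xi$ changes only the terms with $|i-k|\le S_{\max}+a_{\max}$. For these terms $\pi_i=O(\varepsilon(k))$. Hence

$$
\varepsilon(k)=\mathbb E\,\varepsilon(k-\xi)+o(\varepsilon(k)). \tag{25}
$$

Let $r$ be the upper or lower limit of $r_k$. Choose a subsequence along which $r_{k+1}\to r$ and $\varepsilon(k+m)/\varepsilon(k)\to y(m)\in(0,\infty)$ for each integer $m$. By (25), $y(m)=\mathbb Ey(m-\xi)$.

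The function $y(m+1)-ry(m)$ solves the same equation, has constant sign, and vanishes at $0$. Its zero set is therefore closed under subtracting points of the support of $\xi$. That support contains $1$, by (G) and (L), and a negative integer, by (S). The function thus vanishes everywhere, so $y(m)=r^m$ and $\mathbb Er^{-\xi}=1$. Since $r<1$, we get $r=e^{-\theta}$.

Thus $r_k\to e^{-\theta}$, and part 1 follows from Theorem 1.

### B. General augmentations

By (24), every subsequence of $\alpha$ has a further subsequence along which
$$\varepsilon_P(\alpha-j)/\varepsilon(\alpha-j)\to R(j)$$
for all integers $j$. Here $R(j)=0$ for $j\le0$, and $|\ln R(j)|\le\Psi(\kappa j)$ for $j\ge1$. So $R$ is bounded and $R(j)\to1$ as $j\to\infty$. Along this subsequence, (24) also gives $\vartheta_P(\alpha)\to\sum_{j\ge1}|\ln R(j)|$.

For $i\le\alpha$ and $k<\alpha$, we have $P(i,>k)\le Q(i,>k)$, with equality for LCA. The argument for (25), together with (24), gives
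$$\varepsilon_P(k)\le\mathbb E\,\varepsilon_P(k-\xi)+o(\varepsilon(k))$$
at $k=\alpha-j$. Dividing by $\varepsilon(k)$ and taking limits yields

$$
R(j)\le\mathbb E\{e^{\theta\xi}R(j+\xi)\},\qquad j\ge1,
$$

with equality for LCA.

Let $\Pr_\theta$ be the law of the walk with tilted step probabilities $e^{\theta m}\Pr\{\xi=m\}$. By strict convexity of the moment generating function, this walk has positive drift. Under it, $R(j+W_{\min\{n,\tau_j\}})$ is a bounded submartingale that converges to $\mathbb I\{\tau_j=\infty\}$. Therefore

$$
R(j)\le{\Pr}_\theta\{\tau_j=\infty\}=1-\mathbb Ee^{\theta W_{\tau_j}},
$$

where the last step is the change of measure at $\tau_j$. For LCA the process is a martingale, so equality holds. This proves both limit statements.

Finally, $0<\mathbb Ee^{\theta W_{\tau_j}}\le e^{-\theta j}$. Equality holds for every $j$ if $\xi\ge-1$ almost surely, and fails for $j=1$ otherwise.

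### C. The stochastic lower bound

Let $\Delta_\alpha=\Pr\{\xi_\alpha>0\}$, which converges to some $\Delta>0$. Row $\alpha$ of FCA puts mass at least $\Delta_\alpha$ on state $0$. The two defining properties of $\boldsymbol M$ therefore give

$$
M(i,\ge l)\le\min\{Q(i,\ge l),\,1-\Delta_\alpha\},\qquad l\ge1.
$$

Since $Q(i,\ge l)=1$ for $l\le i-S_{\max}$, summation by parts gives, for $t>0$,

$$
\sum_yM_{i,y}e^{ty}\le e^{ti}\big(\mathbb Ee^{t\xi_i}-\Delta_\alpha e^{-tS_{\max}}\big)+1.
$$

By continuity, some $t>\theta$ satisfies $\mathbb Ee^{t\xi}-\Delta e^{-tS_{\max}}<1$. The right side is then at most $\rho e^{ti}+C'$ for all $i\le\alpha$ and all large $\alpha$, with fixed $\rho<1$ and $C'$.

Averaging over any stationary law of $\boldsymbol M$ and applying Markov's inequality gives $\varepsilon_M(k)\le C'e^{-tk}/(1-\rho)$. On the other hand, $r_k\to e^{-\theta}$ gives $\ln\varepsilon(k)=-\theta k+o(k)$. Summing over $k<\alpha$ yields $\liminf\alpha^{-2}\vartheta_M(\alpha)\ge(t-\theta)/2$. ∎

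## Appendix F: Proof of Theorem 5

At each $q\ge1$, send one packet when $h$ exceeds a threshold, chosen so that this event has probability $s_q\in[2/3,3/4]$. Every such policy satisfies (S) and (G). It has the threshold property when $s_q$ is nondecreasing.

The queue is a birth–death chain with $\pi_1/\pi_0=1/s_1\le3/2$ and
$$\pi_{q+1}/\pi_q=(1-s_q)/s_{q+1}\le1/2,\qquad q\ge1.$$
In particular, $\pi_0\ge1/4$.

For $\alpha\ge1$, put $Z=\sum_{q<\alpha}\pi_q/\pi_\alpha$ and $T=\sum_{q\ge\alpha}\pi_q/\pi_\alpha\ge1$. Then $\varepsilon(\alpha-1)=T/(Z+T)$, and $Z$ depends only on $s_1,\dots,s_\alpha$. Between any two attainable values of $T$,

$$
\frac{\partial\ln\varepsilon(\alpha-1)}{\partial\ln T}=\frac Z{Z+T}\in[1/4,1]. \tag{26}
$$

If $s_\alpha=s$ and $s_q=x$ for all $q>\alpha$, then $T=(2x-s)/(2x-1)$ and

$$
-\frac{\partial\ln T}{\partial x}=\frac{2(1-s)}{(2x-1)(2x-s)}\ge\frac65.
$$

Two values of $x$ at distance $\sigma$ thus give values of $\ln\varepsilon(\alpha-1)$ at distance at least $3\sigma/10$. The rule returns the same answer for both, so it errs by at least $3\sigma/20$ for one of them.

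Changing the policy above a level $\alpha'>\alpha$ changes $T$ by at most $2^{-(\alpha'-\alpha)}$. By (26) and $T\ge1$, it changes $\ln\varepsilon(\alpha-1)$ by no more than that.

For part 1, set $s_q=2/3$ up to $\alpha_1$. At stage $n$, choose the value $x\in\{s_{\alpha_n},s_{\alpha_n}+\sigma_n\}$ for which the rule errs more, and use it on $(\alpha_n,\alpha_{n+1}]$. All later stages together reduce this error by at most $\sigma_n/20$, which leaves $\sigma_n/10$.

For part 2, choose $x\in\{2/3,3/4\}$ at each stage. Here $\sigma=1/12$, and the spacing $8$ suffices because $2^{-8}\le1/240$. ∎

## Appendix G: Proof of Theorem 6

Every state $q$ can move to $\lambda$ and to $q+\lambda$, and $\mathbb E\max\{\xi_q,-1\}\to-1$. By Foster's criterion, the queue is ergodic and unbounded. Since the policy is monotone, Theorem 2 applies. Constants in this appendix may depend on all system parameters.

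Because $\Pr\{\Xi_i^h=0\}\ge c/i$ for $i\ge1$, stationarity gives, for large $k$,

$$
\varepsilon(k+\lambda)\ge\frac c{k+\lambda}\big[\varepsilon(k)-\varepsilon(k+\lambda)\big].
$$

Hence $r_{k+1}\ge\varepsilon(k+\lambda)/\varepsilon(k)\ge c'/k$. By (13), the series of $\vartheta(\alpha)$ diverges.

For the frozen chain, we use

$$
\mathbb Ee^{-\nu\Xi_q^h}=(e^\nu-1)\sum_{m\ge1}e^{-\nu m}\Pr\{\Xi_q^h<m\},
$$

where $\Pr\{\Xi_q^h<m\}=1-\exp(-\psi_q2^{m/\beta})$ for $1\le m\le q$. Choose $s\in(0,1]$ with $2^{s/\beta}<e^\nu$. For $m\le q$ and $x=\psi_{q+1}2^{m/\beta}$, the inequality $xe^{-x}\le x^s$ gives

$$
\Pr\{\Xi_q^h<m\}-\Pr\{\Xi_{q+1}^h<m\}\le\Big(\frac{\psi_q}{\psi_{q+1}}-1\Big)xe^{-x}\le Cq^{-1-s}2^{ms/\beta}.
$$

The terms with $m>q$ contribute $O(e^{-\nu q})$. Thus $D_q=O(q^{-1-s})$, and so $\omega(\alpha)=O(\alpha^{-1-s})$. The claim follows from (7). ∎
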